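\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\SHD}{\mathrm{sHD}}
\newcommand{\tr}{^{\top}}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Optimal hardness of approximating the scatter halfspace depth in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The scatter halfspace depth (\textbf{sHD}) of a matrix with respect to $n$ points in $\R^d$, $d\ge2$, is an integer between $0$ and $n/2$. Liu et al.\ (2022) compute it exactly in time exponential in $d$, and propose two randomized approximations. We show that when $d$ is part of the input, even the two ends of the range of \textbf{sHD} are hard to tell apart. For every fixed $\varepsilon\in(0,1/2)$ it is NP-hard, under randomized reductions, to distinguish depth exactly $0$ from depth at least $(1/2-\varepsilon)n$. This holds already for $O(d)$ points in general position. For the location halfspace depth, in contrast, the value $0$ is recognized by linear programming. Under the randomized exponential time hypothesis our problem requires time $2^{d^{1-o(1)}}$, while the exact algorithm, applied to a subsample, solves it in time $2^{O(d)}$ up to polynomial factors.

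\section{Introduction: Scatter halfspace depth and its approximation}

Let $\X$ be a dataset of points $x_1,\dots,x_n\in\R^d$, $d\ge2$. The location halfspace depth \citep{Tukey} of $x\in\R^d$ is the least number of observations in a closed halfspace that contains $x$. Its counterpart for dispersion is the scatter halfspace depth (\textbf{sHD}) of \citet{CGR} and \citet{PVB}. For a center $\mu\in\R^d$ and a positive definite matrix $\Sigma$, it is given by
\begin{equation}\label{eq:shd}
\begin{aligned}
\SHD(\Sigma,\mu,\X)=\min_{u\in\Sph}\min\Big\{&\#\big\{i: |u\tr(x_i-\mu)|\le\sqrt{u\tr\Sigma u}\big\},\\
&\#\big\{i: |u\tr(x_i-\mu)|\ge\sqrt{u\tr\Sigma u}\big\}\Big\}.
\end{aligned}
\end{equation}
The two counts add up to $n$ for almost every direction $u$, so the depth is at most $n/2$. A depth near $n/2$ says that $\sqrt{u\tr\Sigma u}$ is an approximate median of the absolute deviations in every projection. Depth $0$ says that in some projection it is smaller than all the absolute deviations, or larger than all of them.

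\citet{Liu} gave the first exact algorithm for~\eqref{eq:shd}. It searches through hyperplanes that touch the ellipsoid of $\Sigma$ and pass through up to $d-1$ observations or their reflections, and its running time is exponential in $d$. For larger problems they proposed two randomized upper bounds on the depth, whose relative errors they measured in simulations. This leaves open how much time can be saved by giving up exactness, if some guarantee of accuracy is to be kept.

More is known for location. Exact computation is NP-hard \citep{JP}, and conditional lower bounds for the related halfspace discrepancy were recently obtained by \citet{MOP}. Approximation by random directions is analyzed in \citet{NDM} and \citet{BLO}. \citet{GR} and \citet{FGKP} proved that it is NP-hard to decide whether a halfspace can classify correctly a fraction $1-\varepsilon$ of given labeled points, or at most a fraction $1/2+\varepsilon$. Here $1-\varepsilon$ cannot be replaced by $1$ unless $\mathrm P=\mathrm{NP}$, because perfect separation is a linear program. For the same reason, points of location depth $0$ are recognized in polynomial time.

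For \textbf{sHD}, the closest published results that we know of concern one of the two counts in~\eqref{eq:shd} alone. Deciding whether the first count can vanish is NP-hard \citep{LSTZ}. The reduction of \citet[Section~4.1]{BRS}, combined with Markov's inequality, shows that this stays hard if the alternative is that the first count always exceeds $n/5$. Padding such data with remote points gives a constant gap for the depth. The largest possible gap requires much more, namely data for which both counts are close to $n/2$ in all directions at once. In a different vein, \citet{HSS} determine which projections of random data can be found by the class of Lipschitz algorithms.

We prove that the largest possible gap is hard. If $d$ is part of the input and $\varepsilon>0$ is fixed, it is NP-hard under randomized reductions to distinguish
\[
\SHD=0\qquad\text{from}\qquad \SHD\ge(1/2-\varepsilon)\,n .
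\]
The hard datasets have $n=O(d)$ points and satisfy the general position assumption of \citet{Liu}. Thus, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method has a bounded relative error, and none has an asymptotically smaller worst-case absolute error than the constant answer $n/4$. Under the randomized exponential time hypothesis this extends to time $2^{O(d^{1-\alpha})}$ for each $\alpha>0$. Since the exact enumeration takes time $2^{O(d)}$ on these datasets, it is nearly optimal even among methods that only separate the two extremes.

Section~\ref{sec:main} states the results and explains the idea of the proof. The reduction is described in Section~\ref{sec:reduction}. In Section~\ref{sec:algorithms} we return to the three algorithms of \citet{Liu}. The proofs of the main theorem and of two auxiliary lemmas are in the Appendix.

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for the sum and maximum norms, and $\Sph$ for the unit sphere of $\R^d$. The coordinate vectors are $e_1,\dots,e_d$. A \emph{formula} is an instance of 3-SAT, and its \emph{size} $s$ is the number of its clauses. Inputs are rational and time is counted in bit operations. Implicit constants may depend on $\varepsilon$.

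\section{Methodology and main results}\label{sec:main}

We fix the geometric setting in Section~\ref{sec:slabs} and the computational problem in Section~\ref{sec:problem}. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:theorem}, and its proof is outlined in Section~\ref{sec:idea}.

\subsection{Slabs and general position}\label{sec:slabs}

It is enough to prove hardness for the identity matrix centered at the origin, whose depth we denote by $\SHD(\X)$. The first count in~\eqref{eq:shd} is then the number of observations in the \emph{slab} $\{x:|u\tr x|\le1\}$. The second is the number in the closure of its complement.

As in \citet[Section~2.2]{Liu}, $\X$ is \emph{in general position} (with respect to $\Sph$) if for each $u\in\Sph$ the tangent hyperplane $\{x:u\tr x=1\}$ contains at most $d-1$ of the $2n$ points $\pm x_i$, and these points together with $u$ are affinely independent.

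\subsection{The gap problem}\label{sec:problem}

\begin{definition}
Let $\varepsilon\in(0,1/2)$. In the \emph{$\varepsilon$-gap problem} we are given $d$ and a dataset $\X$ of $n$ points of $\mathbb Q^d$ in general position. We are promised that either $\SHD(\X)=0$ or $\SHD(\X)\ge(1/2-\varepsilon)n$, and we must decide which is the case.
\end{definition}

Algorithms may be randomized, and must succeed with probability at least $2/3$ on each admissible input. We use two standard assumptions. The first, $\mathrm{NP}\ne\mathrm{RP}$, is equivalent to the statement that no such algorithm solves 3-SAT in polynomial time. The second is the \emph{randomized exponential time hypothesis}. By the sparsification lemma of \citet{IPZ}, it implies that no such algorithm solves 3-SAT in time $2^{o(s)}$.

\subsection{Main theorem}\label{sec:theorem}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there are an integer $c$ and a randomized polynomial-time algorithm that maps a formula $\varphi$ of size $s$ to a dimension $d=s^{1+o(1)}$ and a dataset $\X$ of $n=cd$ points of $\mathbb Q^d$, with the following property. If $s$ is large enough, then with probability at least $9/10$ the dataset is in general position and
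\begin{itemize}
\item $\SHD(\X)=0$ if $\varphi$ is satisfiable;
\item $\SHD(\X)\ge(1/2-\varepsilon)n$ if $\varphi$ is not satisfiable.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:main}
Fix $\varepsilon\in(0,1/2)$, and consider the following tasks for datasets of $n=O(d)$ points in general position:
\begin{enumerate}
\item[(a)] solve the $\varepsilon$-gap problem;
\item[(b)] for $\varepsilon<1/4$, estimate $\SHD(\X)$ with absolute error at most $(1/4-\varepsilon)n$;
\item[(c)] return a number between $\SHD(\X)$ and $f(n)\,\SHD(\X)+(1/2-\varepsilon)n$, where $f\ge1$ is an arbitrary function.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, none of them can be done in polynomial time. Under the randomized exponential time hypothesis, none can be done in time $2^{O(d^{1-\alpha})}$ times a polynomial in the input length, for any $\alpha>0$.
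\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/2$. A correct answer to any of the three tasks separates its two cases. We thus decide $\varphi$ with probability at least $(9/10)(2/3)>1/2$, which can be amplified by repetition. For the last claim, note that $d^{1-\alpha}=o(s)$.
\end{proof}

The constants in Corollary~\ref{cor:main} are sharp. The answer $n/4$ always has absolute error at most $n/4$, and the answer $n/2$ satisfies~(c) with $\varepsilon=0$.

\begin{remark}
In applications $\mu$ is usually the halfspace median. Adding the points $-x_1,\dots,-x_n$ to $\X$ doubles both counts in~\eqref{eq:shd} and makes the origin the halfspace median. Theorem~\ref{thm:main} therefore holds for this choice of center too, apart from the claim of general position.
\end{remark}

\subsection{The reduction: General description}\label{sec:idea}

Take a small constant $\tau>0$, and parametrize the directions with positive first coordinate by
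\[
u(v)=\frac{(1,\tau v)}{\nu(v)},\qquad \nu(v)=\sqrt{1+\tau^2\norm v^2},\qquad v\in\R^{d-1}.
\]
To an affine function $A(v)=a_0+a\tr v$ we attach the point $y(A)=(a_0,a/\tau)\in\R^d$. Then
\begin{equation}\label{eq:chart}
u(v)\tr y(A)=A(v)/\nu(v),
\end{equation}
so $y(A)$ lies in the slab of $u(v)$ exactly when $|A(v)|\le\nu(v)$.

From a formula we obtain a random affine function $\ell$. If the formula is satisfiable, there is a vector $v$ at which $\ell$ always takes the value $0$ or $1$. If it is not, then at every $v$ the value $|\ell(v)|$ is most likely above a small constant $2\beta$. We turn $\ell$ into a pair of observations, given by
\[
F(v)=1+\beta-3\ell(v)+\kappa\, g\tr v,\qquad G(v)=1+\lambda\tau^2\big(\ell(v)+\beta\big).
\]
Here $g$ is a standard normal vector, $\kappa$ is small and $\lambda$ is large. Table~\ref{tab:pair} shows where the two points lie. In the first row both are outside the slab, which gives depth $0$. In all other rows the slab \emph{splits} the pair, which gives depth near $n/2$.

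\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
$\norm v$ & $\ell(v)$ & $y(F)$ & $y(G)$\\
\midrule
small & $0$ or $1$ & outside & outside\\
small & in $[2\beta,1/4]$ & inside & outside\\
small & in $[-1/4,-2\beta]$ & outside & inside\\
large & at most $\norm v/4$ in absolute value & outside & inside\\
\bottomrule
\end{tabular}
\caption{Position of a pair relative to the slab of $u(v)$, for typical values of $g\tr v$.}
\label{tab:pair}
\end{table}

Replacing an approximate equation by two opposite inequalities is a device from the hardness proofs for halfspaces \citep{GR}. A slab has a second face, and it is this face that lets us accept the value $\ell(v)=1$ as well. The price is that the pair need not be split for intermediate $\norm v$. We therefore use $K$ families of pairs, built from $K$ encodings of the same formula, whose intermediate ranges are disjoint. Each direction then unbalances at most one family.

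A second difficulty is the term $g\tr v$. It is needed in the last row of the table, but among $n$ independent copies some are large, and a single large one can spoil the first row. We suppress all of them at once by adding coordinates to $v$ and using a theorem of Kashin.

\section{The reduction}\label{sec:reduction}

\subsection{Two auxiliary results}

The first lemma supplies the functions $\ell$. It is derived from the PCP theorem of \citet{MR} in Appendix~\ref{app:tests}.

\begin{lemma}\label{lem:tests}
For all rational $p,\delta\in(0,1/2]$ there is a rational $\beta=\beta(p,\delta)\in(0,1/4]$ with the following property. From a formula $\varphi$ of size $s$ one can construct in polynomial time an integer $m$, $s\le m\le s^{1+o(1)}$, and a random affine function $\ell\colon\R^m\to\R$ that can be sampled in polynomial time, such that
\begin{enumerate}
\item[(i)] $\E\,\ell(v)^2\le p\,(1+\norm v^2)$ for all $v\in\R^m$;
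\item[(ii)] if $\varphi$ is satisfiable, there is $v$ with $\norm v\le1$ such that $\ell(v)\in\{0,1\}$ for every realization of $\ell$;
\item[(iii)] if $\varphi$ is not satisfiable, then $\Prob(|\ell(v)|<2\beta)\le\delta$ for all $v\in\R^m$.
\end{enumerate}
\end{lemma}

The second lemma controls the normal terms. It is a dual form of the theorem of \citet{Kashin}; the same duality underlies the vector representations of \citet{LV}. The proof is in Appendix~\ref{app:kashin}.

\begin{lemma}\label{lem:kashin}
For each integer $c\ge16$ there is an integer $C_2=C_2(c)\ge1$ with the following property. Let $n=c(2M+1)$, and let $g_1,\dots,g_n$ be independent standard normal vectors in $\R^{2M}$. With probability tending to $1$ as $M\to\infty$, every $v'\in\R^M$ has an extension $v=(v',z)\in\R^{2M}$ such that
\[
\norm v\le C_2\norm{v'}\qquad\text{and}\qquad \max_{i\le n}|g_i\tr v|\le C_2\norm{v'}.
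\]
\end{lemma}

We also use the uniform law of large numbers for halfspaces \citep[Theorem~8.3.23]{Vershynin}. There is an absolute constant $C_1$ such that the empirical measure $P_n$ of $n$ independent observations from any distribution $P$ on $\R^d$ satisfies
\begin{equation}\label{eq:vc}
\E\sup_H|P_n(H)-P(H)|\le C_1\sqrt{d/n},
\end{equation}
where $H$ runs through the closed halfspaces.

\subsection{Construction of the dataset}

\begin{algo}\label{algo}
\textbf{Input:} a formula $\varphi$. The number $\varepsilon\in(0,1/2)$ is fixed.
\begin{description}
\item[Step 1: Constants.] Put $K=\lceil3/\varepsilon\rceil$ and $\delta=1/K$. Take an integer $c\ge\max\{16,(50C_1K)^2\}$, and let $r_0=K\,C_2(c)$. For $j=1,\dots,K$ define in turn
\[
p_j=\frac{\delta}{32\,r_{j-1}^2},\quad
\beta_j=\beta(p_j,\delta),\quad
\kappa_j=\frac{\delta\beta_j}{r_{j-1}},\quad
\lambda_j=\frac{r_{j-1}^2}{\beta_j},\quad
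r_j=\frac{4\lambda_j}{\delta^2}.
\]
Finally, put $\tau=1/r_K$ and $\gamma=\tau^2/8$ (\textbf{C1}).

\item[Step 2: Encodings.] For each $j$, apply Lemma~\ref{lem:tests} to $\varphi$ with parameters $p_j$ and $\delta$. This gives a random affine function $\ell_j$ on $\R^{m_j}$. Let $M=m_1+\dots+m_K$, $d=2M+1$ and $n=cd$. Write the vectors of $\R^{d-1}$ as $v=(v_1,\dots,v_K,z)$, with $v_j\in\R^{m_j}$ and $z\in\R^M$.

\item[Step 3: Sampling.] Independently for $i=1,\dots,n$, choose $j\in\{1,\dots,K\}$ uniformly, and draw $\ell_j$ and an independent standard normal vector $g=g_i\in\R^{2M}$. Form
\begin{equation}\label{eq:pair}
F(v)=1+\beta_j-3\ell_j(v_j)+\kappa_j\,g\tr v,\qquad
G(v)=1+\lambda_j\tau^2\big(\ell_j(v_j)+\beta_j\big).
\end{equation}
Toss a fair coin to set $y_i=y(F)$ or $y_i=y(G)$.

\item[Step 4: Rounding.] Replace each $y_i$ by a rational point at distance at most $\gamma/4$ (\textbf{C2}). With $Q=200\,d\,3^n$, add to each coordinate an independent uniform element of $\{\gamma k/(4dQ):k=1,\dots,Q\}$. Call the resulting point $x_i$.

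\item[Output:] The dataset $\X$ of the points $x_1,\dots,x_n$.
\end{description}
\end{algo}

\subsubsection*{C1: Step 1 and the order of the constants}

All numbers in Step~1 are rational and depend on $\varepsilon$ only. The ratio $c=n/d$ can be fixed first because~\eqref{eq:vc} does not depend on the distribution. It determines $r_0$, and each $r_{j-1}$ determines $r_j$. The intermediate range of the $j$-th family is $r_{j-1}<\norm v<r_j$. The constants grow very quickly with $1/\varepsilon$, so Theorem~\ref{thm:main} is an asymptotic worst-case statement. It says nothing about small dimensions, or about samples from elliptical models.

\subsubsection*{C2: Steps 3 and 4 in finite precision}

The real points $y_i$ are used only in the analysis. The algorithm generates their approximations directly from polynomially many random bits, which can be done with failure probability at most $1/100$. The number $Q$ has $O(d)$ binary digits. The running time is therefore polynomial, and
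\begin{equation}\label{eq:round}
\norm{x_i-y_i}\le\gamma/2\qquad\text{for all } i.
\end{equation}

\section{Consequences for the available algorithms}\label{sec:algorithms}

\subsection{Speed of the exact algorithm}

The exact method nearly attains the lower bound of Corollary~\ref{cor:main}, whatever the sample size.

\begin{proposition}
For fixed $\varepsilon\in(0,1/2)$, the $\varepsilon$-gap problem can be solved by a randomized algorithm in time $2^{O(d)}$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
Draw $n'=O(d)$ observations with replacement, and discard repetitions. The subsample is in general position. If $\SHD(\X)=0$, its depth is $0$. If $\SHD(\X)\ge(1/2-\varepsilon)n$, then by~\eqref{eq:vc}, with probability at least $2/3$, it meets every slab and the closed complement of every slab. Its depth is then positive.

The depth of the subsample is $0$ if it lies in the open unit ball. Otherwise, by \citet[Theorem~1]{Liu}, it is found by counting points for at most two directions per each inclusion-maximal set of signed observations on a common tangent hyperplane. There are at most $3^{n'}$ signed subsets to tabulate. For each of them, the required directions solve a rational linear system together with $\norm u=1$. They can be chosen with coordinates in one quadratic extension of $\mathbb Q$, so each count is computed exactly in polynomial time.
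\end{proof}

\subsection{Accuracy of the approximate algorithms}

The method \texttt{rdirections} of \citet{Liu} evaluates~\eqref{eq:shd} in $N$ uniformly random directions. Corollary~\ref{cor:main} applies to it for polynomial $N$, and to every other polynomial-time rule for choosing directions. The method \texttt{rpoints} starts from the value $n$ and examines the tangent hyperplanes through $N$ random $(d-1)$-tuples of observations. It tries $2^{d-2}$ sign patterns for each tuple, so it is too slow to be covered by Corollary~\ref{cor:main}. For these two particular methods, however, a simple example suffices, and it needs no complexity assumption.

\begin{proposition}
Let $d\ge3$, $k\ge1$ and $N\ge1$. There is a dataset of $n=2k+d-1$ points in general position with $\SHD(\X)=0$, on which \texttt{rpoints} always returns at least $k$, and \texttt{rdirections} with $N$ directions returns at least $k$ with probability at least $0.99$.
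\end{proposition}

\begin{proof}
Let $T\ge7$. Take three groups of points: $k$ copies of the origin, the points $(T+i)e_1$ for $i=1,\dots,k$, and the points $e_1+e_j/2$ for $j=2,\dots,d$. Move each point by at most $\eta$ so as to reach general position (Appendix~\ref{app:position}), where $\eta\le1/6$ is small. All points are interior to the slab of $e_2$, so the depth is $0$. If $|u_1|\ge2/T$, the first group is strictly inside the slab of $u$ and the second is strictly outside. Such a direction yields at least $k$. For large $T$ this proves the claim on \texttt{rdirections}.

A point of the first group is never on the boundary of a slab. The $i$-th point of the second group can be on it only if $(T+i)|u_1|\in[1-\eta,1+\eta]$, and a point of the third group only if $|u_1|\ge1/3$. For small $\eta$ these $k+1$ ranges of $|u_1|$ are disjoint. Each slab examined by \texttt{rpoints} has $d-1\ge2$ observations on its boundary, so it has $|u_1|\ge1/3>2/T$.
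\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We analyze Algorithm~\ref{algo}. The claims on $d$, $n$ and the running time follow from Lemma~\ref{lem:tests} and Comment~\textbf{C2}. Section~\ref{app:threshold} contains two estimates of $\nu$. Unsatisfiable and satisfiable formulas are treated in Sections~\ref{app:no} and~\ref{app:yes}, and general position in Section~\ref{app:position}.

Given $v$, call a number $t$ \emph{inside} if $|t|\le(1-\gamma)\nu(v)$, and \emph{outside} if $|t|\ge(1+\gamma)\nu(v)$.

\subsection{The threshold at small and at large vectors}\label{app:threshold}

By Step~1 we have $1\le r_0<r_1<\dots<r_K=1/\tau$ and $\lambda_j\le r_j/4$. In particular $\lambda_j\tau^2\le1/4$. Put
\[
h_j=\tau^2r_{j-1}^2=\lambda_j\tau^2\beta_j,\qquad\text{so that}\qquad 8\gamma\le h_j\le\beta_j/4 .
\]

Suppose that $\norm v\le r_{j-1}$. Then $1\le\nu(v)\le1+h_j/2\le2$, and so $(1+\gamma)\nu(v)\le1+h_j/2+2\gamma\le1+h_j$. Consequently
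\begin{equation}\label{eq:small}
t \text{ is outside if } |t|\ge1+h_j,\qquad t\text{ is inside if } |t|\le1-h_j .
\end{equation}

Suppose that $r=\norm v\ge r_j$, and write $\nu=\nu(v)$. Then
\begin{equation}\label{eq:nu}
\nu\le1+\tau r\le2r/r_j .
\end{equation}
Hence $\lambda_j(1+\nu)\le2\lambda_j\nu\le r$, which gives $\lambda_j\tau^2r\le\tau^2r^2/(1+\nu)=\nu-1$. Since $r\ge1$ and $\tau\le1$, we also have $1/\nu\le(1+\tau^2)^{-1/2}\le1-\tau^2/4=1-2\gamma$. Together,
\begin{equation}\label{eq:large}
1+\frac{\lambda_j\tau^2r}{2}\le\frac{1+\nu}{2}\le(1-\gamma)\nu .
\end{equation}

\subsection{Unsatisfiable formulas: Every slab splits most pairs}\label{app:no}

The pair~\eqref{eq:pair} is \emph{split} at $v$ if one of $F(v)$, $G(v)$ is inside and the other is outside.

\begin{lemma}\label{lem:split}
Let $\varphi$ be unsatisfiable, and fix $j$ and $v$ with $\norm v\notin(r_{j-1},r_j)$. A random pair of the $j$-th family is split at $v$ with probability at least $1-3\delta$.
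\end{lemma}

\begin{proof}
Write $r=\norm v$ and $\ell=\ell_j(v_j)$.

\emph{Case $r\le r_{j-1}$.} Lemma~\ref{lem:tests}(i) gives $\E\,\ell^2\le2p_jr_{j-1}^2=\delta/16$, and we have $\E|\kappa_jg\tr v|\le\kappa_jr\le\delta\beta_j$. By Markov's inequality and Lemma~\ref{lem:tests}(iii), with probability at least $1-3\delta$,
\[
2\beta_j\le|\ell|\le1/4\qquad\text{and}\qquad|\kappa_jg\tr v|\le\beta_j .
\]
Assume this. If $\ell>0$, then $1/4\le F(v)\le1-4\beta_j$ and $G(v)\ge1+h_j$. If $\ell<0$, then $F(v)\ge1+6\beta_j$ and $0\le G(v)\le1-h_j$. In both situations the pair is split, by~\eqref{eq:small}.

\emph{Case $r\ge r_j$.} Now $\E\,\ell^2\le2p_jr^2\le\delta r^2/16$, so $|\ell|\le r/4$ with probability at least $1-\delta$. As $\beta_j\le r/4$, we then have $|G(v)|\le1+\lambda_j\tau^2r/2$, and $G(v)$ is inside by~\eqref{eq:large}. Conditionally on $\ell$, the variable $F(v)$ is normal with standard deviation $\kappa_jr$. By~\eqref{eq:nu},
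\[
\Prob\big(|F(v)|<2\nu(v)\big)\le\frac{4\nu(v)}{\sqrt{2\pi}\,\kappa_jr}\le\frac{4}{\kappa_jr_j}=\frac{\delta}{r_{j-1}}\le\delta .
\]
So $F(v)$ is outside with probability at least $1-\delta$.
\end{proof}

For any $v$, at most one index $j$ has $\norm v\in(r_{j-1},r_j)$, and Step~3 selects it with probability $1/K=\delta$. The random pair is thus split at $v$ with probability at least $1-4\delta$. Let $P$ be the distribution of $y_1$. Because the coin is fair, \eqref{eq:chart} shows that for every $u=u(v)$ both sets
\[
I_u=\{y:|u\tr y|\le1-\gamma\},\qquad O_u=\{y:|u\tr y|\ge1+\gamma\}
\]
have $P$-measure at least $1/2-2\delta$.

Let $P_n$ be the empirical measure of $y_1,\dots,y_n$. By~\eqref{eq:vc}, the choice of $c$ and Markov's inequality, with probability at least $96/100$ we have $|P_n(H)-P(H)|\le\delta/2$ for all closed halfspaces $H$. Up to an additive constant, the indicators of $I_u$ and $O_u$ are sums of two indicators of closed halfspaces. On this event, therefore,
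\begin{equation}\label{eq:counts}
\min\{P_n(I_u),P_n(O_u)\}\ge1/2-3\delta\ge1/2-\varepsilon
\end{equation}
for all $u\in\Sph$ with $u_1>0$. By symmetry the same is true for $u_1<0$. Both $P_n(I_u)$ and $P_n(O_u)$ are upper semicontinuous in $u$, since they are defined by non-strict inequalities. So~\eqref{eq:counts} extends to $u_1=0$.

By~\eqref{eq:round}, $y_i\in I_u$ implies $|u\tr x_i|<1$, and $y_i\in O_u$ implies $|u\tr x_i|>1$. Hence $\SHD(\X)\ge(1/2-\varepsilon)n$.

\subsection{Satisfiable formulas: An empty slab}\label{app:yes}

Take $v_1,\dots,v_K$ from Lemma~\ref{lem:tests}(ii). The vector $v'=(v_1,\dots,v_K)$ has norm at most $\sqrt K$. Since $M\ge s$, for large $s$ the event of Lemma~\ref{lem:kashin} has probability at least $96/100$. On that event there is $v=(v',z)$ with $\norm v\le r_0$ and $|g_i\tr v|\le r_0$ for all $i$.

Consider the $i$-th pair, and let $j$ be its family. We have $\norm v\le r_{j-1}$, $\ell_j(v_j)\in\{0,1\}$ and $|\kappa_jg_i\tr v|\le\delta\beta_j\le\beta_j/2$. It follows that $G(v)\ge1+h_j$, and that
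\[
F(v)\ge1+\beta_j/2\quad\text{if }\ell_j(v_j)=0,\qquad
F(v)\le-2+3\beta_j/2\le-1-\beta_j/2\quad\text{if }\ell_j(v_j)=1 .
\]
By~\eqref{eq:small}, both $F(v)$ and $G(v)$ are outside. Whatever the results of the coin tosses, \eqref{eq:chart} and~\eqref{eq:round} give $|u(v)\tr x_i|\ge1+\gamma/2$ for all $i$. The slab of $u(v)$ contains no observation, so $\SHD(\X)=0$.

\subsection{General position}\label{app:position}

Choose $k$ distinct indices $i_1,\dots,i_k$, where $1\le k\le d$, and signed points $a_l=\pm x_{i_l}$. Let
\[
\Delta=\det\big(a_l\tr a_{l'}-1\big)_{l,l'=1}^k .
\]
If $u\in\Sph$ and $u\tr a_l=1$ for all $l$, then $\Delta$ is the Gram determinant of the vectors $a_l-u$, which are orthogonal to $u$. So $\Delta\ne0$ forces $u,a_1,\dots,a_k$ to be affinely independent, and $k\le d-1$. A tangent hyperplane cannot contain both $x_i$ and $-x_i$. Thus $\X$ is in general position as soon as all these determinants are non-zero.

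There are at most $3^n$ of them. Each is a polynomial of degree at most $2d$ in the coordinates of the data. None vanishes identically, as the choice $a_l=te_l$ with large $t$ shows. In particular, datasets in general position are dense. By the Schwartz--Zippel lemma, the probability that some determinant vanishes after Step~4 is at most $3^n\cdot2d/Q=1/100$.

Adding the failure probability from Comment~\textbf{C2} and that from Section~\ref{app:no} or~\ref{app:yes}, we get at most $6/100$ in total. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

A \emph{projection game} consists of a bipartite multigraph with edge set $E$, label sets $\Lambda$ and $\Lambda'$ for the left and the right vertices, and a map $\pi_e\colon\Lambda\to\Lambda'$ for each $e\in E$. A labeling of the vertices \emph{satisfies} $e$ if $\pi_e$ maps the label of its left end to the label of its right end. We use the following theorem of \citet{MR}.

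\begin{quote}
For every $\zeta>0$ there are an integer $R$ and a polynomial-time algorithm that maps a formula of size $s$ to a projection game with $|E|\le s^{1+o(1)}$ and $|\Lambda|,|\Lambda'|\le R$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\zeta$ of the edges.
\end{quote}
Apply it with $\zeta=2p\delta^2$, and put $\beta=\min\{p/2,\,1/(4R^2)\}$.

\paragraph{Construction.}
We express the game by linear equations, in the manner of \citet{ABSS} and \citet{BRS}. Let $\mathcal A$ be the affine space of all arrays $w=(w_e(\sigma))\in\R^{E\times\Lambda}$ such that
\begin{itemize}
\item $\sum_{\sigma}w_e(\sigma)=1$ for each $e$;
\item the vector $w_e\in\R^\Lambda$ depends only on the left end of $e$;
\item the vector $w_e'\in\R^{\Lambda'}$ given by $w'_e(\sigma')=\sum_{\sigma:\pi_e(\sigma)=\sigma'}w_e(\sigma)$ depends only on the right end of $e$.
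\end{itemize}
A labeling that satisfies all edges gives a point $w^*\in\mathcal A$, in which $w_e^*$ is the indicator of the label of the left end of $e$. Note that $\norm{w^*}^2=|E|$.

If $\mathcal A$ is non-empty, let $w^\circ$ be its point of least norm, and let $\Pi$ be the orthogonal projection onto $\mathcal A-w^\circ$. Both are found by linear algebra. If $\mathcal A$ is empty or $\norm{w^\circ}^2>|E|$, then $\varphi$ is unsatisfiable, and the constant function $\ell\equiv p$ on $\R^s$ has all the required properties. Otherwise, for $v\in\R^{E\times\Lambda}$ put
\[
w(v)=w^\circ+\sqrt{|E|}\,\Pi v\in\mathcal A .
\]
As $w^\circ$ is orthogonal to the range of $\Pi$, we have $\norm{w(v)}^2\le|E|(1+\norm v^2)$. Choose an edge $e$ uniformly at random, and a set $S\subseteq\Lambda$ that contains each label independently with probability $p$. Define
\[
\ell(v)=\sum_{\sigma\in S}w(v)_e(\sigma).
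\]
If $|E||\Lambda|<s$, add unused coordinates to $v$ to get $m\ge s$.

\paragraph{Properties (i) and (ii).}
Given $e$, the variable $\ell(v)$ has mean $p$ and variance $p(1-p)\norm{w(v)_e}^2$. Hence
\[
\E\,\ell(v)^2\le p^2+p(1-p)(1+\norm v^2)\le p\,(1+\norm v^2).
\]
If $\varphi$ is satisfiable, let $v=(w^*-w^\circ)/\sqrt{|E|}$. Then $\norm v^2=1-\norm{w^\circ}^2/|E|\le1$ and $w(v)=w^*$, so $\ell(v)\in\{0,1\}$.

\paragraph{Property (iii).}
Let $\varphi$ be unsatisfiable, fix $v$, and write $w=w(v)$. The list $L_e=\{\sigma:w_e(\sigma)\ge R^{-2}\}$ depends only on the left end of $e$. The entries of $w_e'$ add up to $1$, so each right vertex can be given a label $\sigma'$ with $w_e'(\sigma')\ge1/R$ for all its edges $e$. For each of these edges, $L_e$ contains an element of $\pi_e^{-1}(\sigma')$. Label each left vertex by a uniformly random element of its list. Then $e$ is satisfied with probability at least $1/|L_e|$, and therefore
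\begin{equation}\label{eq:lists}
\frac1{|E|}\sum_{e\in E}\frac1{|L_e|}\le\zeta .
\end{equation}

We finish with the argument of \citet{Erdos}. Generate $S\cap L_e$ in two stages. First mark each element of $L_e$ with probability $2p$, and then keep each marked element with probability $1/2$. Condition on $e$, on $S\setminus L_e$ and on the marked set, and let $k$ be the size of the marked set. Adding a marked element to $S$ increases $\ell(v)$ by at least $R^{-2}\ge4\beta$. The subsets of the marked set that give $|\ell(v)|<2\beta$ thus form an antichain. By Sperner's theorem, their conditional probability is at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le(k+1)^{-1/2}$.

Given $e$, the variable $k$ is binomial with parameters $|L_e|$ and $2p$, so the conditional mean of $1/(k+1)$ is at most $1/(2p|L_e|)$. Jensen's inequality and~\eqref{eq:lists} yield
\[
\Prob(|\ell(v)|<2\beta)\le\Big(\E\frac1{k+1}\Big)^{1/2}\le\Big(\frac{\zeta}{2p}\Big)^{1/2}=\delta .
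\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:kashin}}\label{app:kashin}

Let $\Gamma=(\Gamma',\Gamma'')$ be the matrix with rows $g_i\tr$, divided into two blocks of $M$ columns. We use two known facts, each of which holds with probability tending to $1$.

First, the singular values of $\Gamma$ lie within $\sqrt{2M}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{DS}. We take $t=\sqrt n/4$. Since $2M\le n/16$, the singular values then lie in $[\sqrt n/2,\,2\sqrt n]$.

Second, for each $\theta\in(0,1)$ there is $C_3$ such that a uniformly distributed subspace $W\subset\R^n$ of codimension at least $\theta n$ satisfies
\[
\sqrt n\,\norm w\le C_3\norm w_1\qquad\text{for all }w\in W
\]
with probability tending to $1$ as $n\to\infty$ (\citealp{Kashin}; see \citealp[Section~5.5]{AGM}). We apply this to the orthogonal complement $W$ of the range of $\Gamma''$. It is uniformly distributed, and has codimension $M\ge n/(3c)$.

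Let $v'\in\R^M$. By linear programming duality,
\[
\min_{z\in\R^M}\norm{\Gamma'v'+\Gamma''z}_\infty
=\max\{w\tr\Gamma'v':w\in W,\ \norm w_1\le1\}
\le\frac{C_3}{\sqrt n}\norm{\Gamma'v'}\le2C_3\norm{v'} .
\]
For a minimizer $z$ and $v=(v',z)$ we obtain $\norm v\le2\norm{\Gamma v}/\sqrt n\le2\norm{\Gamma v}_\infty\le4C_3\norm{v'}$. The lemma follows with $C_2=\lceil4C_3\rceil$.\qed

\end{document}
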